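# Nested data grid codes and the exact price of universality for rank data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data grid models apply the Minimum Description Length (MDL) principle to the ranks of an i.i.d. sample. For any fixed number of continuous variables, we determine at order $n\log n$ how well these ranks can be compressed on average when the distribution is unknown. For two variables whose rank permutation has entropy $(h+o(1))\,n\log n$, the best coefficient that a code can guarantee is the polygonal function of $h$ with vertices $\big(\frac1{2^r-1},\frac r{2^r-1}\big)$, $r\ge1$. It falls to $2h/(1+h)$ if the guarantee is only required for infinitely many $n$. One hierarchical code on nested grids attains both values for every $h$, and its length is computed in time $O(n\log n)$. For distributions with entropy $O(n)$, the best worst-case length is of order $n\log\log n$. We then show that the enumerative data grid code attains the polygon exactly when $h\ge1/3$. As $h\to0$, every single-grid code that treats its cells symmetrically has a worst-case coefficient of order at least $\sqrt h$, whereas the optimum is asymptotic to $h\log_2(1/h)$.

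## 1 Introduction

A data grid describes the dependence between numerical variables by cutting their ranks into intervals and counting the points in each cell (Boullé, 2012). When the joint density is peaked, most cells are empty. Boullé (2018) therefore encodes the counts with a hierarchical multinomial code, which splits the cells into two groups, and observes large gains over the enumerative code. His aim is to detect dependence from fewer points at little computational cost, and he leaves deeper hierarchies for future work. This raises two questions. How far can any code go in this direction, and which hierarchy gets there?

The natural benchmark is the entropy of the ranks, which is the length achieved when the distribution is known. For two variables, it is the sampling entropy of a permuton (Hoppen et al., 2013), introduced by Maga (2026) and studied further by Li and Maga (2026). Maga shows that it is asymptotic to $n\log n$ for absolutely continuous distributions, and he computes its linear growth rate for piecewise smooth functional relations. These works do not address coding for an unknown distribution.

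Universal coding offers two opposite precedents. No code is universal for all sources on an infinite alphabet (Kieffer, 1978; Györfi et al., 1994). Universality is restored if only the equalities between symbols are encoded (Orlitsky et al., 2004). Ranks also discard the values, but they retain their order. To our knowledge, the cost of universality for ranks has not been determined before.

We show that ranks admit no universal code, and we compute the leading term of the loss. The optimal guarantee is a polygonal function of the entropy rate, with infinitely many vertices (Theorem 4). It is attained by a code that repeats the two-group split on a sequence of nested grids and requires no search. A more precise converse says that no given code improves on this one by more than $O(\log\log n)$ bits per point, on almost every random scrambling of any given copula (Theorem 2). For two variables and small entropy rates, the guarantee is out of reach of every symmetric multinomial code on a single grid, however deep its hierarchy of outcomes (Theorem 6). These results concern expected lengths, with the number of variables fixed.

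Several ingredients are borrowed. Describing a point set through its occupied dyadic cells is the principle of octree and geometric coding (Meagher, 1982; Devillers and Gandoin, 2000), and Peixoto (2014) uses nested count matrices to refine MDL block models. The scrambling is a variant of that of Owen (1995), and random tree automorphisms also appear in Maga (2026). Converses valid for almost every source go back to Rissanen (1984). The cost of naming the occupied outcomes with a symmetric code is well known; see Feder et al. (2026). So is the link between the scale at which sample points become isolated and the dimension of a measure (Badii and Politi, 1984; Wieczorek, 2011).

Section 2 recalls the data grid codes. Section 3 defines the nested code and states its optimality. Section 4 draws the consequences for joint density estimation, and Section 5 concludes. The proofs are gathered in Appendix A.

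## 2 Data grid codes for rank data

### 2.1 Rank patterns and their entropy

Fix the number of variables $D\ge2$. Logarithms are in base 2, and implied constants may depend on $D$.

A *source* is a distribution $\mu$ on $[0,1)^D$ with atomless marginals. Draw $n$ independent points from $\mu$ and replace each coordinate by its rank in $\{0,\dots,n-1\}$. The unordered set $\Pi_n$ of rank vectors is the *pattern* of the sample. There are $(n!)^{D-1}$ patterns, and for $D=2$ they are the permutations. The law of $\Pi_n$ depends only on the *copula* of $\mu$, the source obtained by making each marginal uniform.

A *code* is a length function $L$ that satisfies $\sum_\pi2^{-L(\pi)}\le1$ over the patterns of each size $n$. We write $\mathbb E_\mu L$ for the mean of $L(\Pi_n)$, and $H_n(\mu)$ for the entropy of $\Pi_n$. Then $\mathbb E_\mu L\ge H_n(\mu)$, with equality for a code designed for $\mu$.

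For $0\le h\le D-1$, the sources of *entropy rate* $h$ form the class

$$\mathcal P_h=\Big\{\mu:\ \lim_{n\to\infty}\frac{H_n(\mu)}{n\log n}=h\Big\}.$$

### 2.2 Single-grid codes

Let $D=2$. A grid cuts the ranks into $I$ columns and $J$ rows, giving $G=IJ$ cells with counts $n_{ij}$ and margins $n_{i\cdot}$, $n_{\cdot j}$. The logarithm of the number of patterns with these counts is

$$W=\sum_i\log n_{i\cdot}!+\sum_j\log n_{\cdot j}!-\sum_{i,j}\log n_{ij}!.$$

A *single-grid code* has the form

$$L=\min_{\text{grids}}\big\{c(I,J)+C_{n,G}\big((n_{ij})\big)+W\big\}. \tag{1}$$

Here $c$ is a code for pairs of integers, and $C_{n,G}$ is a code for count vectors whose length is unchanged when the $G$ cells are permuted. The minimum includes irregular and rectangular grids.

Boullé (2018) takes $c(I,J)=\log^*I+\log^*J$, using the universal code for integers (Rissanen, 1983). His *enumerative code* $L^{\rm enum}$ uses $C_{n,G}=\log\binom{n+G-1}{n}$. His hierarchical alternative splits the cells into two groups of sizes $G_A,G_B$, holding $n_A,n_B$ points, at the cost

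$$\log\frac G2+\log\binom G{G_A}+\log(n+1)+\log\binom{n_A+G_A-1}{n_A}+\log\binom{n_B+G_B-1}{n_B}. \tag{2}$$

The *two-group code* $L^{\rm two}$ spends one bit to choose between the enumerative code and the best such split. Boullé also encodes the order in which the points are listed, which adds $\log n!$ to every length. We omit this constant.

## 3 Nested data grid codes

### 3.1 A two-group split at every resolution

Let $K=\lceil\log n\rceil$. For $0\le j\le K$, the rank grid of level $j$ cuts each axis into intervals of $2^{K-j}$ consecutive integers. Let $R_j$ be its number of occupied cells. Thus $R_0=1$ and $R_K=n$, and the occupied cells of level $K$ form the pattern.

Each cell has $2^D$ children. To pass from level $j$ to level $j+1$, we first name the first occupied child of each occupied cell. We then split the other children into two groups, occupied and empty, by giving the size and the members of the occupied group. The total length is

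$$L^{\rm nest}=\sum_{j=0}^{K-1}\left[DR_j+\log n+\log\binom{(2^D-1)R_j}{R_{j+1}-R_j}\right]. \tag{3}$$

Sorting the variables and making $K$ passes over the points gives all the $R_j$ in $O(n\log n)$ operations.

### 3.2 Expected code length

We analyze the code through the dyadic cubes of side $2^{-j}$ in the space of values, called *value cells* of level $j$. For $X\sim\mu$, define

$$\varphi_j=-\log\mu(\text{level-}j\text{ cell of }X),\qquad e_j=\mathbb E\varphi_j-j,\qquad \gamma_j=\max_{c\le D}\,2^j\sum_{B}\mu_c(B)^2,$$

where $\mu_c$ is the $c$-th marginal and $B$ runs over the dyadic intervals of length $2^{-j}$.

We call $\mu$ *regular* if $\gamma_j=O(j^3)$, and *spread* if, for all $j$, every cell of level $j$ has mass at most $2^{-j}$. A copula has both properties.

Let $N_j$ be the number of value cells of level $j$ occupied by the sample, and put

$$A_n(\mu)=D\sum_{j=0}^{K-1}\mathbb EN_j.$$

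**Theorem 1.** *For every source and every $n\ge2$,*

$$H_n=n\,e_K+O\big(n\log(1+\gamma_K)\big). \tag{4}$$

*For every regular source,*

$$\mathbb E_\mu L^{\rm nest}=A_n+O(n\log\log n). \tag{5}$$

*The constant in (4) depends only on $D$. The same holds for (5) when $\mu$ is a copula.*

The proof is in Appendix A.1. By (4), a regular source belongs to $\mathcal P_h$ exactly when $e_j/j\to h$, that is, when its information dimension (Rényi, 1959) is $1+h$. The entropy is governed by the single resolution $1/n$, while the length of the nested code involves all coarser resolutions.

### 3.3 Nested code versus any other code

Write a point as its sequence of binary digit vectors $x_1,x_2,\ldots\in V=\{0,1\}^D$. Attach an element $\omega_u\in V$ to each finite word $u$ over $V$. The *scrambling* $g_\omega$ is defined by

$$g_\omega(x)_{j+1}=x_{j+1}\oplus\omega_{x_1\dots x_j},$$

with addition modulo 2. It rearranges the children of each cell, so it preserves $e_j$ and $A_n$. We draw the $\omega_u$ independently and uniformly. The definitions of Section 3.2 apply to any distribution on $V^{\mathbb N}$.

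**Theorem 2.** *Let $\mu$ be a spread distribution on $V^{\mathbb N}$, for example a copula, and let $L$ be any code. For almost every $\omega$, the image $\nu$ of $\mu$ under $g_\omega$ is a regular source, and for all large $n$,*

$$\mathbb E_\nu L\ \ge\ A_n(\mu)-5Dn\ =\ \mathbb E_\nu L^{\rm nest}-O(n\log\log n). \tag{6}$$

*More generally, let $q_n\ge0$ be functions of the $n$ raw points with Lebesgue integral at most 1. For almost every $\omega$ and all large $n$,*

$$\mathbb E_\nu\log q_n\le(D-1)\log n!-A_n(\mu)+5Dn. \tag{7}$$

The proof is in Appendix A.2. The competing code may depend on $\mu$. Even a code that knows the masses of all cells at all resolutions, but not their arrangement, must pay $A_n-O(n)$.

### 3.4 Asymptotic price of universality

Put $\rho=1-1/D$. We first bound the length of the nested code by entropies at the sample sizes $n^{1-\rho},n^{1-\rho^2},\dots$

**Theorem 3.** *Let $n_i=2^{\lceil(1-\rho^i)K\rceil}$. For every source, every $n\ge4$ and every integer $r\ge1$,*

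$$\frac{\mathbb E_\mu L^{\rm nest}}n\le\sum_{i=1}^{r-1}\frac{H_{n_i}}{n_i}+D\rho^r\log n+O(\log\log n), \tag{8}$$

*with a constant that depends only on $D$.*

The proof is in Appendix A.3. On $\mathcal P_h$, the best choice of $r$ gives the coefficient

$$\Psi(h)=\inf_{r\ge1}\Big\{D\rho^r+h\sum_{i<r}(1-\rho^i)\Big\}=D-\sum_{i\ge0}\big((1+h)\rho^i-h\big)_+. \tag{9}$$

The function $\Psi$ is concave, vanishes at 0, and is linear between consecutive vertices

$$(h_r,\ r\,h_r),\qquad h_r=\frac{\rho^r}{1-\rho^r},\quad r\ge1.$$

Our main result is that this polygon cannot be improved anywhere.

**Theorem 4.** *For every $D\ge2$ and $0\le h\le D-1$,*

$$\inf_L\ \sup_{\mu\in\mathcal P_h}\ \limsup_{n\to\infty}\frac{\mathbb E_\mu L}{n\log n}=\Psi(h), \tag{10}$$

$$\inf_L\ \sup_{\mu\in\mathcal P_h}\ \liminf_{n\to\infty}\frac{\mathbb E_\mu L}{n\log n}=\frac{Dh}{1+h}. \tag{11}$$

*The nested code attains both infima, for all $h$ simultaneously.*

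The proof is in Appendix A.4. In the lower bounds the source depends on the code, but not on $n$.

For $0<h<D-1$, formula (11) exceeds $h$. Every code therefore has redundancy of order $n\log n$, at all large sample sizes, on some fixed copula. By (10), the best guaranteed ratio between code length and entropy is exactly the integer $r$ at the rate $h_r$. It is unbounded as $h\to0$.

### 3.5 Sources with linear entropy

Many functional relations have entropy $O(n)$ (Maga, 2026). For such sources, Theorem 4 only gives a length $o(n\log n)$. The next result gives the exact order.

**Theorem 5.** *If $H_n(\mu)=O(n)$, then $\mathbb E_\mu L^{\rm nest}=O(n\log\log n)$. Conversely, for every code $L$ there is a copula $\mu$ such that $H_n(\mu)=O(n)$ and*

$$\limsup_{n\to\infty}\frac{\mathbb E_\mu L}{n\log\log n}\ge\frac D8.$$

The proof is in Appendix A.5.

## 4 Application to joint density estimation

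In this section $D=2$. Then $\Psi(h)=(1+h)/2$ for $h\ge1/3$, it is strictly smaller for $h<1/3$, and $\Psi(h)\sim h\log(1/h)$ as $h\to0$.

### 4.1 Performance of single-grid codes

Write $\Psi_L(h)=\sup_{\mu\in\mathcal P_h}\limsup_n\mathbb E_\mu L/(n\log n)$ for the guarantee of a code $L$.

**Theorem 6.** *Let $D=2$ and $0\le h\le1$.*

*(a) Every pattern satisfies $L^{\rm enum}\ge\frac12\log n!+2\log^*1$. Moreover, $\Psi_{L^{\rm enum}}(h)=(1+h)/2$.*

*(b) We have $\Psi_{L^{\rm two}}(h)\le4\sqrt h$. On the regular sources such that $\varphi_j/j\to1+h$ in probability, $L^{\rm two}$ guarantees the coefficient $2h/(1+h)$, and no code guarantees less.*

*(c) There is a copula in $\mathcal P_h$ on which every single-grid code satisfies $\liminf_n\mathbb E_\mu L/(n\log n)\ge\sqrt h/16$.*

The proof is in Appendix A.6. The guarantees compare as follows.

| Code | Guaranteed coefficient of $n\log n$ | Behavior as $h\to0$ |
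|---|---|---|
| Enumerative | $(1+h)/2$ | $\to1/2$ |
| Two-group | between $\sqrt h/16$ and $4\sqrt h$ | $\Theta(\sqrt h)$ |
| Nested (optimal) | $\Psi(h)$ | $\sim h\log(1/h)$ |
| Known source | $h$ | $h$ |

Two groups suffice at first order when the source has the same dimension everywhere. In general they do not, and further symmetric grouping of the outcomes cannot improve the order $\sqrt h$. The hierarchy has to use the geometry of the cells.

### 4.2 Correlation criterion

Boullé (2018) measures dependence by the relative gain over the grid with one cell. In our normalization, this is

$$\mathit{Level}=1-\frac{\log n!+L}{2\log n!+2\log^*1}.$$

He proves that $\mathit{Level}<1/2$. Theorem 6(a) shows that, with the enumerative code, $\mathit{Level}<1/4$ on every data set. For a pair of identical variables, he reports $0.204$ with the enumerative code and $0.315$ with two groups. The enumerative code cannot reach the second value at any sample size.

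With the nested code, the criterion has a geometric limit. Suppose that the copula has a local dimension $\delta(X)=\lim_j\varphi_j/j$ almost surely. With $p=2^{-\varphi_j}$,

$$\frac{\mathbb EN_j}n=\mathbb E\,\frac{1-(1-p)^n}{np}.$$

The ratio lies in $[0,1]$. It tends to 1 if $np\to0$, and to 0 if $np\to\infty$. Take $j=\lfloor sK\rfloor$ and integrate over $s\in(0,1)$. Dominated convergence gives $A_n/(n\log n)\to2\,\mathbb E(1-1/\delta)$. By (5),

$$\mathbb E\,\mathit{Level}\longrightarrow\mathbb E\frac1{\delta(X)}-\frac12.$$

### 4.3 Discussion

**Finite mutual information.** Suppose that the variables have mutual information $M<\infty$. Data processing gives $\log n!-H_n\le nM$. On a fixed equal-frequency grid of size $2^j\times2^j$, the cell frequencies converge to the cell masses of the copula. Stirling's formula then gives $\mathbb E(\log n!-L^{\rm enum})\ge n(j-e_j)-o(n)$, and $j-e_j$ increases to $M$. Hence $\mathbb EL^{\rm enum}=H_n+o(n)$. The loss in Theorem 4 thus comes from infinitely strong dependence, which models peaked densities whose width the sample does not yet resolve.

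**Raw values.** The statistic $n!\,2^{-L}$ is an e-value for independence, meaning that its mean is at most 1 under that hypothesis. Henzi and Law (2024) also build e-values from grids of ranks. On $\mathcal P_h$, the nested code guarantees an expected log e-value of at least $(1-\Psi(h)-o(1))\,n\log n$. Applying (7) to the construction of Appendix A.4 shows that no e-value guarantees a larger coefficient, even if it uses the raw values.

**Combining the codes.** The optimality results concern worst cases and almost all scramblings. On a particular source, a single grid can be shorter than (3), and the term $O(n\log\log n)$ matters at practical sample sizes. Choosing the shorter of $L^{\rm nest}$ and $L^{\rm two}$ costs one bit and keeps the guarantees of both.

## 5 Conclusion

We have computed the leading term of the best guaranteed expected length for the ranks of an i.i.d. sample, for every entropy rate and every fixed number of continuous variables. For two variables, the enumerative code is optimal in this sense when $h\ge1/3$, and the two-group code is optimal on regular sources of constant dimension. Repeating the split between occupied and empty cells at every resolution is optimal for all $h$, without optimization over grids.

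The analysis is asymptotic and we report no experiments. The second-order terms, and the best constant in Theorem 5, remain to be found.

## A Proof of theorems

### A.1 Proof of Theorem 1

**Entropy.** Let $Y$ be the ordered list of rank vectors, and $Z$ the ordered list of value cells of level $K$. Then $H(Z)=n(K+e_K)$, and exchangeability gives $H(Y)=H_n+\log n!$.

Given $Y$, the list $Z$ is determined by the numbers $n_B$ of points in the level-$K$ intervals of each axis. Hence

$$H(Z\mid Y)\le D\log\binom{n+2^K-1}{n}\le3Dn.$$

Given $Z$, each axis admits at most $\prod_Bn_B!$ rankings. Let $B_1$ be the interval of the first point. Jensen's inequality gives

$$\mathbb E\sum_B\log n_B!\le n\,\mathbb E\log n_{B_1}\le n\log(1+n2^{-K}\gamma_K).$$

Thus $H(Y\mid Z)\le Dn\log(1+\gamma_K)$. Since $\log n!=nK+O(n)$ and $\gamma_K\ge1$, we obtain (4).

**Code length.** The increments $R_{j+1}-R_j$ sum to $n-1$. By Vandermonde's identity, the product of the binomial coefficients in (3) is at most $\binom{2^DnK}{n}\le(e2^DK)^n$. Therefore

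$$L^{\rm nest}=D\sum_{j<K}R_j+O(n\log K).$$

It remains to compare rank cells with value cells. Let $m=\lceil5\log K\rceil$ and $j<K$.

On a given axis, call a value interval of level $j+m$ *split* if it contains points from two rank intervals of level $j$. There are at most $2^j$ split intervals, each with at least two points. By the Cauchy–Schwarz inequality, they contain at most $\big(2^{j+1}\sum_Bn_B(n_B-1)\big)^{1/2}$ points, the sum being over level $j+m$. The mean of this quantity is at most

$$n\,(2^{1-m}\gamma_{j+m})^{1/2}=O(n/K).$$

The points of a value cell with no split side lie in one rank cell. Hence

$$\mathbb ER_j\le\mathbb EN_{j+m}+O(n/K). \tag{12}$$

Conversely, let $m\le j<K$. On each axis, at most $2^{j-m}$ rank intervals of level $j$ contain points from two value intervals of level $j-m$. Each holds at most $2^{K-j}$ points, so

$$N_{j-m}\le R_j+D2^{K-m}.$$

Sum both comparisons over $j$. Shifting the index by $m$ changes the sums by at most $mn$, which proves (5). ∎

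### A.2 Proof of Theorem 2

**Regularity.** Let $x,x'$ be independent with law $\mu$, and let $\beta$ be the number of leading digit vectors that they share. As $\mu$ is spread, $P(\beta\ge b)\le2^{-b}$.

Scrambling preserves $\beta$ and the sum $x_{\beta+1}\oplus x'_{\beta+1}$. It makes all later digits of the two points independent and uniform. For each axis $c$, it follows that

$$\mathbb E_\omega\Big[2^j\sum_B\nu_c(B)^2\Big]=2^jP(\beta\ge j)+\sum_{b<j}2^{b+1}P\big(\beta=b,\ x_{b+1,c}=x'_{b+1,c}\big). \tag{13}$$

This is at most $1+2j$. So $\sum_{j\ge1}j^{-3}\gamma_j(\nu)$ has finite mean, and $\nu$ is almost surely regular. In particular, its marginals have no atoms.

**Volume of an orbit.** Let $\mathbf x$ be a list of $n$ distinct points, and set

$$S(\mathbf x)=\sum_{j\ge0}(n-N_j)<\infty.$$

The scramblings form a group. The orbit $O(\mathbf x)$ consists of the lists whose digits at each level $j+1$ are those of $\mathbf x$, translated by one element of $V$ per occupied cell of level $j$.

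At level $j+1$, this allows $2^{DN_j}$ of the $2^{Dn}$ digit arrays. Under a random scrambling, these arrays are equally likely, independently across levels. Thus $O(\mathbf x)$ has Lebesgue measure $2^{-DS(\mathbf x)}$, and $g_\omega\mathbf x$ is uniform on it.

**Relabelings.** Permuting the $n$ labels permutes the orbits. A permutation fixes $O(\mathbf x)$ only if it is induced by a scrambling that maps the set of points onto itself.

Such a permutation is determined by the values $\omega_u$ at the cells with at least two occupied children. Indeed, proceed from the root: if a cell has a single occupied child, this child must be sent to the single occupied child of the image cell. There are at most $n-1$ branching cells, so at most $2^{Dn}$ permutations fix $O(\mathbf x)$. Relabeling therefore produces at least $n!\,2^{-Dn}$ disjoint orbits.

If $q_n$ is symmetric in the labels, it has the same integral on each of these orbits. Hence

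$$\mathbb E_\omega\,q_n(g_\omega\mathbf x)\le\frac{2^{DS(\mathbf x)+Dn}}{n!}. \tag{14}$$

**Conclusion.** Draw $\mathbf x$ from $\mu^{\otimes n}$; its points are almost surely distinct. Put

$$Y_n(\omega)=n!\,2^{-Dn}\,\mathbb E_{\mathbf x}\big[q_n(g_\omega\mathbf x)\,2^{-DS(\mathbf x)}\big].$$

Symmetrizing $q_n$ leaves $Y_n$ unchanged, so (14) gives $\mathbb E_\omega Y_n\le1$ for every $q_n$. By the Markov inequality and the Borel–Cantelli lemma, almost surely $Y_n\le n^2$ for all large $n$. Jensen's inequality then yields

$$\mathbb E_\nu\log q_n\le D\,\mathbb ES+Dn-\log n!+2\log n.$$

Now $n-N_j$ is at most the number of pairs of points that share a cell of level $j$. Hence $\sum_{j\ge K}\mathbb E(n-N_j)\le n^22^{-K}\le n$, and

$$D\,\mathbb ES\le DnK-A_n+Dn.$$

Since $nK\le\log n!+2.5\,n$, we get (7) for large $n$.

All patterns have the same Lebesgue measure, so $q_n=(n!)^{D-1}2^{-L(\Pi_n)}$ has integral at most 1. This choice gives the inequality in (6). The equality is (5) applied to $\nu$. ∎

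### A.3 Proof of Theorem 3

We may take $\mu$ to be a copula. Put $\sigma_i=(1-\rho^i)K$, so that

$$D\sigma_{i+1}=K+(D-1)\sigma_i.$$

Fix $i\ge0$, and let $s=\lceil\sigma_i\rceil$ and $a=\varphi_s-s\ge0$. Consider an integer $j$ with $\sigma_i\le j<\sigma_{i+1}$. A cell $C$ of level $s$ has $2^{D(j-s)}$ descendants at level $j$, and it receives $n\mu(C)$ points on average. Thus

$$\frac{\mathbb EN_j}n\le\frac1n\sum_C\min\big\{n\mu(C),2^{D(j-s)}\big\}\le\mathbb E\min\big\{1,2^{\varphi_s+D(j-s)-K+1}\big\}.$$

Since $s\ge\sigma_i$, the exponent is at most $a+1-D(\sigma_{i+1}-j)$. Comparison with an integral gives

$$D\sum_{l\ge0}\min\{1,2^{a+1-Dl}\}\le a+D+3.$$

These levels therefore contribute at most $e_s+D+3$ to $A_n/n$.

The levels with $\sigma_r\le j<K$ contribute at most $D\rho^rK$. As $e_0=0$, we obtain

$$\frac{A_n}n\le\sum_{i=1}^{r-1}e_{\lceil\sigma_i\rceil}+D\rho^rK+(D+3)r.$$

By (4), $e_{\lceil\sigma_i\rceil}=H_{n_i}/n_i+O(1)$. With (5), this proves (8) for

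$$r\le r_0=\big\lceil\log K/\log(1/\rho)\big\rceil.$$

For $r>r_0$, use the bound for $r_0$, noting that $\rho^{r_0}K\le1$ and that entropies are nonnegative. ∎

### A.4 Proof of Theorem 4

Write $d=1+h$. The upper bound in (10) follows from Theorem 3, applied with each fixed $r$.

**Upper bound in (11).** Let $\mu\in\mathcal P_h$ be a copula, and set $T(y)=\#\{j\ge0:\varphi_j<y\}$. For $d'>d$, formula (4) gives a constant $c$ such that $\mathbb E\varphi_j\le d'j+c$ for all $j$. For $\lambda>0$, Jensen's inequality yields

$$\int_0^\infty\lambda e^{-\lambda y}\,\mathbb ET(y)\,dy=\sum_j\mathbb Ee^{-\lambda\varphi_j}\ge\frac{e^{-\lambda c}}{\lambda d'}.$$

If $\mathbb ET(y)\le\kappa y+O(1)$, the left side is at most $\kappa/\lambda+O(1)$, and letting $\lambda\to0$ gives $\kappa\ge1/d'$. Hence $\limsup_{y\to\infty}\mathbb ET(y)/y\ge1/d$.

At most $2^y$ cells of a given level have mass above $2^{-y}$. So, for any distribution,

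$$\mathbb EN_j\le2^y+nP(\varphi_j\ge y). \tag{15}$$

Take $K=\lceil(1+\varepsilon)y\rceil$ and $n=2^K$. Since $\varphi_j\ge j$, every level counted in $T(y)$ is below $K$. Summing (15) gives

$$\frac{A_n}{nK}\le D\Big(2^{-\varepsilon y}+1-\frac{\mathbb ET(y)}K\Big).$$

Let $y\to\infty$ along a sequence realizing the upper limit, then let $\varepsilon\to0$. By (5), we obtain the bound $D(1-1/d)=Dh/(1+h)$.

**A family of distributions.** The lower bounds use the following construction. Each point first draws its own sequence of hidden *types*. Given the types, its digits are independent, and the $j$-th is uniform on a subset of $V$ of size $2^{a_j}$, with $a_j\in\{0,\dots,D\}$. Put $F(j)=a_1+\dots+a_j$.

Given the types, the cell of level $j$ is uniform over $2^{F(j)}$ cells. The resulting distribution is therefore spread if $F(j)\ge j$ always holds. Moreover,

$$\mathbb EF(j)\le\mathbb E\varphi_j\le\mathbb EF(j)+H(\text{types used up to level }j), \tag{16}$$

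$$\mathbb EN_j\ge n\,\mathbb E\big(1-n2^{-F(j)}\big)_+. \tag{17}$$

For (17), count the points that are alone in their cell. Given its own types and the other points, a point shares its cell with probability at most $n2^{-F(j)}$.

By (4) and Theorem 2, it suffices to construct spread distributions with $e_j/j\to h$ and with $A_n$ large. For any given code, almost every scrambling is then a source in $\mathcal P_h$ that satisfies (6). The case $h=0$ is trivial, so assume $h>0$.

**Lower bound in (11).** Take $F(j)=\lceil dj\rceil$, with no types. Then $e_j=hj+O(1)$, and (17) gives $A_n\ge D(1-1/d)\,n\log n-O(n)$ for all $n$.

**Lower bound in (10): the profiles.** We build a random function $f$ on $[0,1/d]$ whose mean is exactly $ds$, but which reaches the value 1 early on average.

Put $t_i=1-(h/d)\rho^{-i}$. Then $t_0=1/d$ and $t_i=1/D+\rho\,t_{i+1}$. Let $r$ be the largest index with $t_r\ge0$; we have $r\ge1$ because $h/d\le\rho$. The recursion shows that $t_i\ge1/D$ for $i<r$, and that $t_r<1/D$. Define

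$$\tau_i=t_i,\quad p_i=\frac dD\rho^i\quad(0\le i<r),\qquad\tau_r=\frac1D,\quad p_r=d\rho^r-h.$$

The $p_i$ are nonnegative. They sum to 1, since $\sum_{l<i}p_l=d(1-\rho^i)$ for $i\le r$.

For $0\le i\le r$, set

$$f_i(s)=\min\big\{1,\max\{s,\ 1-D(\tau_i-s)\}\big\},\qquad 1/D\le s\le1/d,$$

and extend $f_i$ linearly to $[0,1/D]$ with $f_i(0)=0$. Each $f_i$ is continuous, has slopes in $[0,D]$, satisfies $f_i(s)\ge s$, and equals 1 on $[\tau_i,1/d]$. For $i<r$, the two terms of the maximum cross at $s=t_{i+1}$.

Consider an interval $(\tau_{i+1},\tau_i)$ with $i<r$. On it, $f_l$ has slope 1 for $l<i$, slope $D$ for $l=i$, and slope 0 for $l>i$. The mean slope is

$$d(1-\rho^i)+Dp_i=d.$$

These intervals cover $[1/D,1/d]$ up to their endpoints, and all profiles equal 1 at $1/d$. Together with linearity on $[0,1/D]$, this gives

$$\sum_ip_if_i(s)=ds\qquad(0\le s\le1/d). \tag{18}$$

Finally, $d\rho^it_i=d\rho^i-h$, so that

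$$D\sum_ip_i\tau_i=\sum_{i\le r}(d\rho^i-h)=D-\Psi(h). \tag{19}$$

**Lower bound in (10): the distribution.** Let $b_0=0$, $b_k=b_{k-1}+k!$ and $\ell_k=d\cdot k!$. Draw independent types $\theta_1,\theta_2,\dots$ with law $(p_i)$, and define

$$\tilde F(b_{k-1}+\ell_ks)=d\,b_{k-1}+\ell_kf_{\theta_k}(s),\qquad0\le s\le1/d.$$

This function is continuous, has slopes in $[0,D]$, and satisfies $\tilde F(t)\ge t$. Hence $F(j)=\lceil\tilde F(j)\rceil$ has increments in $\{0,\dots,D\}$ and defines a spread distribution.

By (18), $\mathbb EF(j)=dj+O(1)$. For $b_{k-1}<j\le b_k$, the types used have entropy at most $k\log(r+1)=o(j)$. So (16) gives $e_j/j\to h$.

Now take $n=\lceil2^{\ell_k}/k\rceil$. Then $K\sim\ell_k$, $b_{k-1}=o(\ell_k)$ and $n2^{-\ell_k}\to0$. If $\theta_k=i$, then $F(j)\ge\ell_k$ for every $j\ge b_{k-1}+\ell_k\tau_i$. There are $(1-\tau_i-o(1))K$ such levels below $K$. By (17) and (19),

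$$\frac{A_n}{n\log n}\ge D\sum_ip_i(1-\tau_i)-o(1)=\Psi(h)-o(1)$$

along this sequence of sample sizes. ∎

### A.5 Proof of Theorem 5

The upper bound is Theorem 3 with $r=r_0=O(\log\log n)$.

**Construction.** We use the family of Appendix A.4, with three kinds of digits:

- a *diagonal* digit is uniform on $\{(0,\dots,0),(1,\dots,1)\}$;
- a *full* digit is uniform on $V$;
- a *frozen* digit equals $(0,\dots,0)$.

For $k\ge1$, let $K_k=2D4^k$. Independently for each $k$, a point takes type $i\in\{k+1,\dots,2k\}$ with probability $2^{-i}$, and is ordinary otherwise. For type $i$, the levels in $(K_k-D2^i,K_k]$ carry $2^i$ full digits followed by $(D-1)2^i$ frozen digits. All other digits are diagonal.

The windows of different stages $k$ are disjoint. We have $F(j)=j$ outside the windows and $j\le F(j)\le K_k$ inside, with $F(j)=K_k$ on the frozen levels. The distribution is therefore spread.

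**The sequence $e_j$ is bounded.** At a level $j=K_k-v$ of stage $k$, the excess $F(j)-j$ is at most $v$, and it vanishes unless $D2^i>v$. Its mean is at most

$$v\sum_{i:\,2^i>v/D}2^{-i}\le2D.$$

The type of stage $k$ has entropy $O(k2^{-k})$, which is summable. By (16), $e_j=O(1)$.

**The sequence $\gamma_j$ is bounded after scrambling.** In the sum in (13), the two digits at level $b+1$ differ but agree in one coordinate. At least one of them must be a full digit.

Suppose that this digit is preceded by $t$ full digits in its window. Its point then has $F(b)\ge b+t$. Given the types of this point and the other point, the event $\beta\ge b$ has probability at most $2^{-b-t}$. A point is non-ordinary at stage $k$ with probability at most $2^{-k}$. So (13) is at most

$$1+2\sum_{k\ge1}2^{-k}\sum_{t\ge0}2^{1-t}=9.$$

By the Cauchy–Schwarz inequality, $2^j\sum_B\nu_c(B)^2$ is nondecreasing in $j$. Monotone convergence gives $\sup_j\gamma_j(\nu)<\infty$ almost surely. By (4), $H_n(\nu)=O(n)$.

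**Code length.** Take $n=2^{K_k-1}$, so that $K=K_k-1$. Type $i$ has at least $2^{i-1}$ frozen levels below $K$, and on these levels $n2^{-F(j)}=1/2$. By (17),

$$A_n\ge Dn\sum_{i=k+1}^{2k}2^{-i}\cdot2^{i-1}\cdot\frac12=\frac{Dnk}4.$$

Since $\log\log n\sim2k$, Theorem 2 gives the claim for the copula of almost every scrambling. ∎

### A.6 Proof of Theorem 6

Let $\Delta$ be the uniform distribution on the diagonal of the square. Since $n_{\cdot j}!\ge\prod_in_{ij}!$, every grid satisfies

$$W\ge\sum_i\log n_{i\cdot}!\ge\log n!-n\log I. \tag{20}$$

The same holds for rows, and both bounds allow empty intervals.

**(a) Bound for every pattern.** Put $U=\log\binom{n+G-1}n+W$. Averaging (20) over the two axes gives $W\ge\log n!-\frac n2\log G$. Also

$$\binom{n+G-1}n\ge\max\{1,G^n/n!\}\ge(G^n/n!)^{1/2}.$$

Hence $U\ge\frac12\log n!$, which proves the first claim.

**(a) Upper bound.** Let $\mu\in\mathcal P_h$ be a copula, and use the rank grid of level $j=\lfloor K/2\rfloor$. Then $G\le2n$, and Stirling's formula gives

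$$L^{\rm enum}\le n\hat H(\text{rank cell})+O(n),$$

where $\hat H$ denotes empirical entropy.

On each axis, the rank and value intervals of level $j$ together cut the sample into at most $2^{j+1}$ parts. By Jensen's inequality,

$$\mathbb E\hat H(\text{value interval})\ge-\log(2^{-j}+1/n)\ge j-1.$$

So the empirical entropy of the rank interval given the value interval has mean at most 2. It follows that

$$\mathbb E\hat H(\text{rank cell})\le\mathbb E\hat H(\text{value cell})+4\le j+e_j+4.$$

This gives the coefficient $(1+h)/2$.

**(a) Lower bound.** Mix $\Delta$, with weight $1-h$, and the uniform distribution on the square, with weight $h$. This copula has $e_j=hj+O(1)$.

Split the sample by component into $n'$ and $n''$ points. Any grid induces grids on the two subsamples, with costs $U'$ and $U''$. The inequalities $a!\,b!\le(a+b)!\le2^{a+b}a!\,b!$ and

$$\binom{n+G-1}n\ge2^{-n}\binom{n'+G-1}{n'}\binom{n''+G-1}{n''}$$

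give $U\ge U'+U''-2n$. Deleting empty intervals only lowers a cost. Therefore

$$L^{\rm enum}(\Pi_n)\ge\tfrac12\log n'!+L^{\rm enum}(\Pi'')-2n,$$

where $\Pi''$ is the pattern of the uniform points. Given $n''$, this pattern is uniform, so its mean length is at least $\log n''!$. The resulting coefficient is $(1-h)/2+h=(1+h)/2$.

**(b)** Use the nonempty intervals of the rank grid of level $j$, so that $G\le n^2$. In (2), take the occupied cells and the empty cells as the two groups. If no cell is empty, use the enumerative branch. In both cases,

$$L^{\rm two}\le2n(K-j)+2R_j\log n+O(n).$$

With $y=K-\log K$, formulas (12) and (15) give

$$\mathbb ER_j/n\le P(\varphi_{j+m}\ge y)+o(1).$$

For a copula in $\mathcal P_h$, take $j=\lfloor(1-w)K\rfloor$ with $0<w\le1$. The Markov inequality, applied to $\varphi_{j+m}-(j+m)\ge0$, bounds the probability by $h/w+o(1)$. The coefficient is thus at most $2w+2h/w$, whose infimum is $4\sqrt h$.

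For a regular source with $\varphi_j/j\to1+h$ in probability, take $j=\lfloor(1-\varepsilon)K/(1+h)\rfloor$. The probability tends to 0, and letting $\varepsilon\to0$ gives the coefficient $2h/(1+h)$. The sources used for the lower bound in (11) are regular and have $\varphi_j=\lceil(1+h)j\rceil$. So no code guarantees less on this class.

**(c)** Assume $h>0$, and let $\varepsilon=\sqrt h$. Let $\eta$ have independent digits, the $j$-th being full if $\lfloor\varepsilon j\rfloor>\lfloor\varepsilon(j-1)\rfloor$ and diagonal otherwise. It is a copula, and its cells of level $j$ have mass $0$ or $2^{-j-\lfloor\varepsilon j\rfloor}$. The copula

$$\mu=(1-\varepsilon)\Delta+\varepsilon\eta$$

has $e_j=\varepsilon^2j+O(1)$, so it belongs to $\mathcal P_h$.

Mark the points drawn from $\eta$, and put $t=n^{\varepsilon/4}$. With probability tending to 1, the following three properties hold.

1. There are $(\varepsilon+o(1))n$ marked points, and on each axis every run of more than $t$ consecutive ranks contains a proportion at most $1.1\,\varepsilon$ of marked points. Indeed, both components have uniform marginals, so the marks read along one axis are i.i.d. Hoeffding's inequality and a union bound apply.
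2. Every run of at most $t$ consecutive ranks spans a length at most $2t/n$. This follows from the Chernoff bound for uniform order statistics and a union bound.
3. Only $o(n)$ marked points have another marked point within $2t/n$ on both axes. Their expected number is $O\big(n^2(t/n)^{1+\varepsilon}\big)=O(n^{1-\varepsilon/2})$.

On this event, consider any grid, and call a row or column *wide* if it holds more than $t$ points. If the wide columns, or the wide rows, hold at least $n/4$ points, then (20) gives

$$W\ge\frac n4\log\frac te=\frac\varepsilon{16}\,n\log n-O(n).$$

Otherwise $I,J\ge3n/(4t)$, so $G\ge n^{3/2}/2$. By property 1, at least $(0.45-o(1))\,\varepsilon n$ marked points avoid all wide rows and columns. By properties 2 and 3, all but $o(n)$ of them lie in distinct cells. The number $R$ of occupied cells is thus at least $\varepsilon n/3$ for large $n$.

The count vector has at least $\binom GR$ distinct rearrangements, all with the same code length. Kraft's inequality gives

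$$C_{n,G}\big((n_{ij})\big)\ge\log\binom GR\ge R\log\frac Gn\ge\frac\varepsilon6\,n\log n-O(n).$$

All terms of (1) are nonnegative, and the two cases cover every grid. Taking expectations proves (c). ∎
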